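# Monotonic Model-Agnostic Explanations at Every Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study explanations that are computed from a sample of a classifier's behavior and keep their guarantee however the sample is enlarged. Mencía, Béjar, Mencía and Marques-Silva (2026) characterized the exact explanations with this property as those derivable by consensus, and enumerated them in $O(n^2m)$ time, for $n$ instances and $m$ features. We reduce this time to $O(nm)$, which is optimal, and extend both the characterization and polynomial-time enumeration to every fixed precision $\delta\in(0,1]$. The worst-case number of explanations is $n^2 2^{-\Theta((\log n)^{2/3})}$ for $3/4<\delta<1$, and exactly $1+\binom n2$ for $1/2<\delta\le 3/4$. For smaller $\delta$ it is $\Theta((n+m)^r)$, where $r$ is the least positive integer with $(r+2)/2^{r+1}<\delta$. Our algorithms nearly match these bounds. Under the Strong Exponential Time Hypothesis, a nearly quadratic dependence on $n$ is unavoidable for every $\delta<1$, even to find one smallest explanation.

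## 1 Introduction

An abductive explanation identifies feature values that suffice for the prediction of a machine learning model. When the model is inaccessible, or too complex to reason about, explanations can be computed from a sample of its predictions (Cooper and Amgoud 2023; Marques-Silva, Lefebre-Lobaina, and Martinez 2025). Such an explanation may be refuted by the next observation. The monotonicity axiom rules this out (Amgoud, Cooper, and Debbaoui 2024).

Mencía et al. (2026) proved that a sample-based explanation is monotonic exactly when it is derivable by consensus. They also showed that an instance has at most $n$ such explanations, and listed them in $O(n^2m)$ time. However, these explanations are fragile: every point that they cover must have been observed. Their paper proposes probabilistic relaxations of monotonicity as a direction for future work.

A natural relaxation requires the precision of an explanation to stay at least $\delta$, whatever instances are added. For $\delta<1$, the two facts behind the known algorithms fail. A superset of an explanation need not be an explanation, and an explanation need not be determined by a single instance of the sample. It is therefore unclear whether the number of explanations is even polynomial.

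This paper extends the consensus theorem to every $\delta$ and strengthens it at $\delta=1$. The characterization itself follows from a short argument using a weighted consensus rule. Most of the work goes into the bounds in Table 1. We also show that, up to factors polynomial in $m$, time $n^{2+\varepsilon}$ suffices for every fixed $\delta$, whereas time $n^{2-\varepsilon}$ is conditionally impossible for every $\delta<1$.

| Precision | Worst-case number of explanations | Enumeration time |
|---|---|---|
| $\delta=1$ | $n$ (known) | $O(nm)$, previously $O(n^2m)$ |
| $3/4<\delta<1$ | $n^2\,2^{-\Theta((\log n)^{2/3})}$ | $O(nm+n^2\log n)$ |
| $1/2<\delta\le 3/4$ | $1+\binom n2$ | $O(nm+n^2\log n)$ |
| $\frac{r+2}{2^{r+1}}<\delta\le\frac{r+1}{2^{r}}$, $r\ge3$ | $\Theta((n+m)^r)$ | $O((n+m)^r\log n)$ |

Table 1: Results for fixed $\delta$ and arbitrary finite domains. Worst cases are for a given bound on $n$, or on $n+m$ in the last row. The times include finding all subset-minimal and cardinality-minimal explanations.

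Sections 2 and 3 cover notation and earlier work. Section 4 proves the characterization, and Section 5 counts the explanations. Section 6 presents algorithms and hardness results. Section 7 concludes.

## 2 Preliminaries

**Basic definitions.** Each feature $i\in\mathcal F=\{1,\dots,m\}$ has a finite domain $\mathbb D_i$ with $|\mathbb D_i|\ge2$. Feature space is $\mathbb F=\prod_i\mathbb D_i$, and there are at least two classes. A *sample* $\mathcal S$ consists of $n$ distinct points of $\mathbb F$, each labeled with a class. We write $\mathbb S$ for its set of points and $\mathbb S_c$ for those labeled $c$. An *extension* of $\mathcal S$ is a classification function on $\mathbb F$ that agrees with these labels. As the classifier is unknown, a larger sample $\mathcal S'\supseteq\mathcal S$ may label its new points arbitrarily.

Throughout, $I=(\mathbf v,c)\in\mathcal S$ is the instance to be explained. We write $\log$ for $\log_2$. Asymptotic bounds assume $n\ge 2$, and their constants may depend on the fixed parameters $\delta$ and $\varepsilon$.

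**Explanations over samples.** The *difference set* of a point $\mathbf x$ is $\Delta(\mathbf x)=\{i\mid x_i\ne v_i\}$. A set $\mathcal X\subseteq\mathcal F$ fixes its features to their values in $\mathbf v$. We call $Y=\mathcal F\setminus\mathcal X$ its *free set*, and define

$$\mathsf{box}(Y)=\{\mathbf x\in\mathbb F\mid\Delta(\mathbf x)\subseteq Y\},\qquad \mathsf{cov}(Y)=\frac{|\mathsf{box}(Y)\cap\mathbb S_c|}{|\mathsf{box}(Y)|}.$$

The *precision* of $\mathcal X$ in $\mathcal S$ is $|\mathsf{box}(Y)\cap\mathbb S_c|/|\mathsf{box}(Y)\cap\mathbb S|$. The sets of precision 1 are the sample-based weak abductive explanations (sbWAXps).

**Definition 1.** *Let $\delta\in(0,1]$. The set $\mathcal X$ is* $\delta$-monotonic *if its precision is at least $\delta$ in every sample $\mathcal S'\supseteq\mathcal S$. It is* $\delta$-guaranteed *if every extension of $\mathcal S$ predicts $c$ on at least a fraction $\delta$ of $\mathsf{box}(\mathcal F\setminus\mathcal X)$.*

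Mencía et al. (2026, Lemma 1 and Theorems 1 and 2) proved that, for $\delta=1$, each property holds exactly for their consensus-based explanations (cbWAXps), and that these are the sets with $\mathsf{cov}(\mathcal F\setminus\mathcal X)=1$.

**Example 1.** *Take four binary features. Label the points $0000$, $1000$, $0100$, $1100$, $1010$ and $0110$ with class 0, and label $0001$ with class 1. For $\mathbf v=0000$, the smallest cbWAXp is $\{3,4\}$. The set $\{4\}$ is not a cbWAXp, but its precision can never fall below $6/8$.*

**Set families.** A family is *down-closed* if it contains all subsets of its members. For families $\mathcal A,\mathcal C\subseteq2^{\mathcal F}$, put

$$d_{\mathcal A}(Y)=\frac{|\mathcal A\cap2^Y|}{2^{|Y|}},\qquad \mathsf{vol}(\mathcal C)=\sum_{Y\in\mathcal C}2^{|Y|}.$$

If $\mathcal A$ is down-closed, adding an element to $Y$ at most doubles $|\mathcal A\cap 2^Y|$. Hence $d_{\mathcal A}$ is non-increasing under inclusion.

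The *indicator sample* of a family $\mathcal A\ni\emptyset$ consists of the binary indicator vectors of its members, all labeled $c$, with $\mathbf v=\mathbf 0$. It satisfies $\mathsf{cov}=d_{\mathcal A}$. The *ball of radius $s$* is the indicator sample of all sets of size at most $s$. For this sample $\mathsf{cov}(Y)=b(|Y|,s)$, where

$$b(k,s)=2^{-k}\sum_{j\le s}\binom kj .$$

We use the standard bound $2^{-k}\binom kj\le\min(1/2,1/\sqrt k)$ for $k\ge1$.

Finally, let $\theta_r=(r+2)/2^{r+1}$. We need the following result.

**Covering theorem** (Brace and Daykin 1971)**.** *Let $|Y|>r\ge2$, and let $\mathcal H\subseteq2^Y$ have union $Y$. If $|\mathcal H|>\theta_r2^{|Y|}$, then $Y$ is the union of at most $r$ members of $\mathcal H$.*

## 3 Related Work

Sample-based abductive explanations were studied by Cooper and Amgoud (2023) and axiomatized by Amgoud, Cooper, and Debbaoui (2024). Finding a smallest one is NP-hard (Rudin and Shaposhnik 2023; Marques-Silva, Lefebre-Lobaina, and Martinez 2025). The closest work to ours is Mencía et al. (2026). Section 4 adapts their argument of labeling unobserved points adversarially, and our joint witnesses generalize their maximal witnesses.

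Precision thresholds underlie anchors (Ribeiro, Singh, and Guestrin 2018) and probabilistic abductive explanations (Wäldchen et al. 2021; Izza et al. 2023). In this terminology, a $\delta$-guaranteed set is a probabilistic explanation, under the uniform distribution, for all extensions at once. For decision trees, Arenas et al. (2022) proved that finding a smallest probabilistic explanation is NP-hard for every fixed $\delta$. Koriche et al. (2024) obtain statistical guarantees for model-agnostic explanations from random examples. Our guarantees make no assumption about how the sample was collected.

Besides the covering theorem, we borrow several techniques. Lemma 4 is a form of down-compression (Alon 1983; Frankl 1983). Theorem 3 follows the inductive scheme of hypercontractive inequalities (Bonami 1970), and Lemma 5 uses the antichain argument of Erdős (1945). Lemma 6 is inspired by the entropy method of Friedgut and Kahn (1998) for counting copies of a fixed hypergraph; our patterns vary and grow with $n$. The feature-by-feature sweep in Theorem 5 has been used to compute prime implicants from full truth tables (Udovenko 2023). The division of variables into blocks in Theorem 7 is standard in fine-grained complexity (Pătraşcu and Williams 2010).

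## 4 Explanations by Weighted Consensus

We first identify the inference rule that corresponds to $\delta$-monotonicity.

### 4.1 The Weighted Consensus Operation

A *term* is a consistent conjunction of literals $(x_i=a)$. We derive pairs $(\mathcal T,p)$, consisting of a term and a weight, as follows.

- The term fixing all features to a point $\mathbf u\in\mathbb F$ has weight 1 if $\mathbf u\in\mathbb S_c$, and weight 0 otherwise.
- If feature $i$ does not occur in $\mathcal T$, and $(\mathcal T\wedge(x_i=a),p_a)$ has been derived for every $a\in\mathbb D_i$, derive $(\mathcal T,\sum_a p_a/|\mathbb D_i|)$.

When all premises have weight 1, this is a consensus step in the sense of Quine (1952) and Mencía et al. (2026).

**Lemma 1.** *Each term has exactly one derivable weight, namely the fraction of the points satisfying it that belong to $\mathbb S_c$.*

*Proof.* We use induction on the number of features missing from the term. The claim is immediate if none is missing. Otherwise, for any missing feature $i$, the terms $\mathcal T\wedge(x_i=a)$ partition the points satisfying $\mathcal T$ into parts of equal size. The fraction for $\mathcal T$ is the average of the fractions for these parts. □

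### 4.2 Consensus-Based Explanations of Precision $\delta$

**Definition 2** ($\delta$-cbWAXp)**.** *A set $\mathcal X\subseteq\mathcal F$ is a $\delta$-cbWAXp for $I$ if the term $\bigwedge_{i\in\mathcal X}(x_i=v_i)$ is derivable with weight at least $\delta$.*

**Example 2.** *In Example 1, the term $(x_3=0)\wedge(x_4=0)$ has weight 1, and $(x_3=1)\wedge(x_4=0)$ has weight $1/2$. So $\{4\}$ is a $3/4$-cbWAXp. Its superset $\{1,2,4\}$ is not, as its weight is $1/2$.*

The weight of an explanation is its worst-case precision:

**Proposition 1.** *Let $Y=\mathcal F\setminus\mathcal X$. The least precision of $\mathcal X$ over all samples $\mathcal S'\supseteq\mathcal S$ is $\mathsf{cov}(Y)$. It is attained by a sample containing every point of $\mathbb F$.*

*Proof.* In any $\mathcal S'$, the numerator of the precision is at least $|\mathsf{box}(Y)\cap\mathbb S_c|$ and the denominator is at most $|\mathsf{box}(Y)|$. Both bounds are attained by adding all points of $\mathbb F\setminus\mathbb S$ with a label other than $c$. □

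Samples $\mathcal S'\supseteq\mathcal S$ that contain every point are the same as extensions. So Lemma 1 and Proposition 1 give:

**Theorem 1.** *For every $\delta\in(0,1]$ and $\mathcal X\subseteq\mathcal F$, the following are equivalent: (i) $\mathcal X$ is a $\delta$-cbWAXp; (ii) $\mathcal X$ is $\delta$-monotonic; (iii) $\mathcal X$ is $\delta$-guaranteed; (iv) $\mathsf{cov}(\mathcal F\setminus\mathcal X)\ge\delta$.*

Even a very small relaxation can shorten explanations greatly.

**Example 3.** *Let $\mathbf v=\mathbf 0$, and let $\mathbb S_c$ be $\{0,1\}^m$ without the $m$ unit vectors. The only cbWAXp contains all $m$ features. The empty set is a $\delta$-cbWAXp for $\delta=1-m/2^m$.*

From now on we represent explanations by their free sets, which form the family

$$\mathcal E_\delta=\{Y\subseteq\mathcal F\mid\mathsf{cov}(Y)\ge\delta\}.$$

Subset-minimal explanations correspond to maximal members of $\mathcal E_\delta$, and cardinality-minimal ones to largest members. Since $|\mathsf{box}(Y)|\ge2^{|Y|}$, every $Y\in\mathcal E_\delta$ satisfies

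$$|Y|\le\ell:=\min\big(m,\lfloor\log(n/\delta)\rfloor\big).\tag{1}$$

## 5 Counting the Explanations

Eq. (1) gives only a quasi-polynomial bound on $|\mathcal E_\delta|$. This section determines the worst-case growth for each $\delta$.

### 5.1 Joint Witnesses

Every member of $\mathcal E_1$ is the difference set of a sample point. This fails for $\delta<1$: in Example 1, no sample point has difference set $\{1,2,3\}$. However, this set equals $\Delta(1000)\cup\Delta(0110)$. We show that short unions always suffice.

Let $r$ be the least integer $r\ge2$ with $\theta_r<\delta$. Thus $r=2$ exactly when $\delta>1/2$. Define a set $W$ of *items* as follows. The points of $\mathbb S_c\setminus\{\mathbf v\}$ are items. If $r\ge3$, each feature $i$ is also an item, with $\Delta(i)=\{i\}$.

A *joint witness* for $Y$ is a set of at most $r$ items whose difference sets have union exactly $Y$. Let $\mathsf{wit}(Y)$ be the number of joint witnesses for $Y$. Each set of at most $r$ items witnesses exactly one $Y$, so

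$$\sum_{Y\subseteq\mathcal F}\mathsf{wit}(Y)=\sum_{j=0}^r\binom{|W|}{j}.\tag{2}$$

**Lemma 2.** *If $U\subseteq\mathsf{box}(Y)\cap\mathbb S_c$ and $|U|>\theta_r|\mathsf{box}(Y)|$, then $Y$ has a joint witness all of whose points belong to $U$.*

*Proof.* The empty set witnesses $Y=\emptyset$, so assume $Y\neq\emptyset$. Let $\mathcal H\subseteq2^Y$ consist of all subsets of the sets $\Delta(\mathbf u)$ with $\mathbf u\in U$.

Choose $\mathbf x\in\mathsf{box}(Y)$ uniformly. Form $Z$ by keeping each $i\in\Delta(\mathbf x)$ independently with probability $|\mathbb D_i|/(2|\mathbb D_i|-2)\le1$. Then $Z$ is a uniformly random subset of $Y$, and $\mathbf x\in U$ implies $Z\in\mathcal H$. Hence $|\mathcal H|>\theta_r2^{|Y|}$.

If $r=2$, then $\mathcal H$ contains more than half of the subsets of $Y$, and so contains two complementary sets. If $r\ge3$ and $|Y|\le r$, the features in $Y$ form a joint witness. If $r\ge3$ and $|Y|>r$, add the singletons of $Y$ to $\mathcal H$ and apply the covering theorem.

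In the first and last cases, $Y$ is a union of at most $r$ sets. Replace each added singleton by its feature, and each other set by a point of $U$ whose difference set contains it. The union is still $Y$. Omitting $\mathbf v$, if it occurs, gives the joint witness. □

For the algorithms, we need large free sets to have many witnesses. Put $\eta=\min(\delta-\theta_r,2^{-r})>0$.

**Lemma 3.** *Every $Y\in\mathcal E_\delta$ satisfies $\mathsf{wit}(Y)\ge\max(1,\eta2^{|Y|})$.*

*Proof.* Lemma 2 with $U=\mathsf{box}(Y)\cap\mathbb S_c$ gives $\mathsf{wit}(Y)\ge1$. This settles the case $|Y|\le r$.

If $|Y|>r$, every joint witness for $Y$ contains a point. Choose one point from each, and delete the chosen points from $\mathsf{box}(Y)\cap\mathbb S_c$. By Lemma 2, at most $\theta_r|\mathsf{box}(Y)|$ points remain. Therefore $\mathsf{wit}(Y)\ge(\delta-\theta_r)|\mathsf{box}(Y)|\ge\eta2^{|Y|}$. □

**Theorem 2.** *The number of $\delta$-cbWAXps for $I$ is at most $1+\binom n2$ if $\delta>1/2$, and at most $\sum_{j=0}^r\binom{n+m-1}{j}$ if $\delta\le1/2$. For every $\delta\le3/4$ and every $m$, some sample with $n=m+1$ has exactly $\sum_{j=0}^r\binom mj$ of them. Thus the first bound is attained for $1/2<\delta\le3/4$, and the second has the correct order, $\Theta((n+m)^r)$.*

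*Proof.* The upper bounds follow from Lemma 3 and Eq. (2), since $|W|\le n-1$ for $r=2$ and $|W|\le n+m-1$ otherwise.

For the lower bound, take the ball of radius 1, where $\mathsf{cov}(Y)=(|Y|+1)/2^{|Y|}$. For $|Y|=r+1$ this is $\theta_r<\delta$. For $|Y|=r$ it is $\theta_{r-1}\ge\delta$, by the minimality of $r$ if $r\ge3$, and because $\theta_1=3/4$ if $r=2$. So $\mathcal E_\delta$ consists exactly of the sets of size at most $r$. □

### 5.2 Samples with Few Features

The extremal samples above have about as many features as instances. We now show that, at the price of a factor polynomial in $m$, the exponent of $n$ can be brought arbitrarily close to 2. The first step is a reduction to down-closed families.

**Lemma 4.** *In $O(nm^2\log n)$ time one can compute a down-closed family $\mathcal A\subseteq2^{\mathcal F}$ such that $|\mathcal A|\le n$ and $d_{\mathcal A}(Y)\ge\mathsf{cov}(Y)$ for every $Y$.*

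*Proof.* Name the values so that $\mathbf v=\mathbf 0$. Start with $P=\mathbb S_c$ and process the features in order. For feature $i$, partition the current space into *lines*, each consisting of the points that agree outside $i$. Suppose a line contains $g\ge1$ points of $P$. If $g=1$, replace that point by the point of the line with $x_i=0$. If $g\ge2$, replace them by the two points with $x_i\in\{0,1\}$. Then restrict $\mathbb D_i$ to $\{0,1\}$. Each step can be done by sorting, and does not increase $|P|$.

The fraction of $\mathsf{box}(Y)$ occupied by $P$ does not decrease. If $i\in Y$, the box is a union of lines, and $g/|\mathbb D_i|\le\min(g,2)/2$ for the original domain $\mathbb D_i$. If $i\notin Y$, the box is unchanged and no point with $x_i=0$ is lost.

After this step, $P$ is closed under setting $x_i$ to 0. Suppose that before the step it was closed under setting another coordinate $x_j$ to 0. Then setting $x_j$ to 0 mapped each line to a line with at least as many points of $P$, so this closure property is preserved. At the end, $P$ consists of the indicator vectors of the required family. □

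Fix such a family $\mathcal A$, and let $\mathcal D_\delta=\{Y\mid d_{\mathcal A}(Y)\ge\delta\}$. This family is down-closed and contains $\mathcal E_\delta$.

**Theorem 3.** *For all $\delta,\varepsilon\in(0,1]$,*

$$|\mathcal E_\delta|\le\mathsf{vol}(\mathcal D_\delta)\le e\,n^{2+\varepsilon}(2m)^{(3/\varepsilon)\ln(1/\delta)}.$$

*Proof.* Put $\lambda=2+\varepsilon$ and $q=(3/\varepsilon)\ln(2m)>1$. We first show that, for $0\le z\le1$,

$$\Big(\frac{1+z^{\lambda/q}}2\Big)^q\le z+\frac1{2m}.\tag{3}$$

Write $z^{\lambda/q}=e^{-t}$ with $t\in[0,\infty]$. If $t\le\varepsilon$, then

$$\frac{1+e^{-t}}2=e^{-t/2}\cosh(t/2)\le e^{-t/2+t^2/8}\le e^{-t/\lambda},$$

because $(4-\varepsilon)(2+\varepsilon)\ge8$. In this case the left side of Eq. (3) is at most $z$. If $t>\varepsilon$, it is at most its value at $t=\varepsilon$, which is at most $e^{-q\varepsilon/3}=1/(2m)$. This proves Eq. (3).

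For a down-closed family $\mathcal B$ on $\{1,\dots,j\}$, define

$$\Phi_j(\mathcal B)=\sum_{Y\subseteq\{1,\dots,j\}}2^{|Y|}d_{\mathcal B}(Y)^q .$$

We prove $\Phi_j(\mathcal B)\le(1+1/m)^j|\mathcal B|^\lambda$ by induction on $j$. The cases $j=0$ and $\mathcal B=\emptyset$ are immediate.

Otherwise, let $\mathcal B_0$ consist of the members avoiding $j$, and let $\mathcal B_1=\{Z\setminus\{j\}\mid j\in Z\in\mathcal B\}$. Both are down-closed, and $\mathcal B_1\subseteq\mathcal B_0$. Put $z=|\mathcal B_1|/|\mathcal B_0|$. For $j\notin Y$ we have $d_{\mathcal B}(Y)=d_{\mathcal B_0}(Y)$ and $d_{\mathcal B}(Y\cup\{j\})=(d_{\mathcal B_0}(Y)+d_{\mathcal B_1}(Y))/2$. Minkowski's inequality, the inductive hypothesis and Eq. (3) give

$$\begin{aligned}\Phi_j(\mathcal B)&\le\Phi_{j-1}(\mathcal B_0)+2\Big(\frac{\Phi_{j-1}(\mathcal B_0)^{1/q}+\Phi_{j-1}(\mathcal B_1)^{1/q}}2\Big)^q\\&\le(1+1/m)^{j-1}|\mathcal B_0|^\lambda\,(1+2z+1/m)\\&\le(1+1/m)^j|\mathcal B_0|^\lambda(1+z)^\lambda=(1+1/m)^j|\mathcal B|^\lambda .\end{aligned}$$

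Hence $\delta^q\,\mathsf{vol}(\mathcal D_\delta)\le\Phi_m(\mathcal A)\le e\,n^\lambda$, which is the stated bound. □

### 5.3 Precision Above 3/4

For $3/4<\delta<1$, the number of explanations is $o(n^2)$, yet its worst-case exponent remains 2. The proof uses two lemmas.

**Lemma 5.** *Let $a_1,\dots,a_k\ge0$ have sum $a$, with $k\ge1$. At least a quarter of the sets $J\subseteq\{1,\dots,k\}$ satisfy*

$$a_J:=\sum_{j\in J}a_j\ge\frac a2\Big(1+\frac1{8\sqrt k}\Big).$$

*Proof.* Assume $a>0$ and $a_1\ge\dots\ge a_k$. Choose $t$ maximizing $a_t\sqrt t$, and call this maximum $M$. Then $a\le M\sum_{j\le k}j^{-1/2}\le2M\sqrt k$.

Choose $J$ uniformly and condition on $J\setminus\{1,\dots,t\}$. The choices of $J\cap\{1,\dots,t\}$ that put $a_J$ in a given half-open interval of length $a_t$ form an antichain. By Sperner's theorem, that interval has probability at most $\min(1/2,1/\sqrt t)$.

Let $h=\max(1,\lfloor\sqrt t/2\rfloor)\ge\sqrt t/4$. The open interval of length $ha_t$ centered at $a/2$ is covered by $h$ such intervals, so it has probability at most $1/2$. The distribution of $a_J$ is symmetric about $a/2$. Thus, with probability at least $1/4$,

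$$a_J-\frac a2\ge\frac{ha_t}2\ge\frac M8\ge\frac a{16\sqrt k}.\qquad\square$$

**Lemma 6.** *If $\delta>3/4$ and $k\ge1$, then $\mathcal E_\delta$ has at most $4^kn^{2-2/(9\sqrt k)}$ members of size $k$.*

*Proof.* Let $\mathcal G$ be the family of these members, and assume it is nonempty. Write each member as an increasing sequence $y=(y_1,\dots,y_k)$, and put $y_J=\{y_j\mid j\in J\}$. Among the members beginning with $y_1,\dots,y_{j-1}$, let $p_j(y)$ be the fraction whose next entry is $y_j$. Put $a_j(y)=-\log p_j(y)\ge0$. The product of the $p_j(y)$ telescopes, so $\sum_ja_j(y)=\log|\mathcal G|$ for every $y\in\mathcal G$.

For each $J\subseteq\{1,\dots,k\}$ and each $Z\subseteq\mathcal F$ of size $|J|$, we claim that

$$\sum_{y\in\mathcal G:\ y_J=Z}\ \prod_{j\notin J}p_j(y)\le1.\tag{4}$$

To see this, generate a sequence from left to right. At the positions in $J$, write the elements of $Z$ in increasing order. At any other position, copy the next entry of a uniformly random member of $\mathcal G$ having the current prefix, and stop if there is none. Each $y$ in the sum is generated with the probability displayed, which proves Eq. (4).

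The product in Eq. (4) equals $2^{a_J(y)}/|\mathcal G|$. Summing over all $J$ and all $Z\in\mathcal A$ of size $|J|$ gives

$$\frac1{|\mathcal G|}\sum_{y\in\mathcal G}\ \sum_{J:\ y_J\in\mathcal A}2^{a_J(y)}\le2^kn .$$

So there is $y\in\mathcal G$ such that $a_J(y)\le k+\log n$ whenever $y_J\in\mathcal A$. By Lemma 4, more than three quarters of the sets $J$ have $y_J\in\mathcal A$. One of them also satisfies the inequality of Lemma 5. Therefore

$$\log|\mathcal G|\le\frac{2(k+\log n)}{1+1/(8\sqrt k)}\le2k+\Big(2-\frac2{9\sqrt k}\Big)\log n.\qquad\square$$

**Theorem 4.** *Fix $\delta\in(3/4,1)$. Over samples with at most $n$ instances, the maximum number of $\delta$-cbWAXps for an instance is $n^2\,2^{-\Theta((\log n)^{2/3})}$. The same holds for subset-minimal and for cardinality-minimal explanations.*

*Proof.* Put $L=\log n$. It suffices to bound all explanations from above and the cardinality-minimal ones from below.

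(*Upper bound*) Let $K=(2L/27)^{2/3}$, so that $2L/(9\sqrt K)=3K$. By Lemma 6, the number of members of $\mathcal E_\delta$ of size at most $K$ is at most

$$1+\sum_{1\le k\le K}4^kn^22^{-3K}\le1+\tfrac43n^22^{-K}.$$

Here $r=2$ and $\eta=1/4$, so Lemma 3 and Eq. (2) give $\mathsf{vol}(\mathcal E_\delta)\le4n^2$. Thus at most $4n^22^{-K}$ members have size greater than $K$.

(*Lower bound*) Choose $\gamma>0$ with $e^{-2\gamma^2}=1-\delta$, and put

$$k=\lceil L^{2/3}\rceil,\qquad s=\lceil k/2+\gamma\sqrt k\,\rceil,\qquad m=\lfloor(s/e)\,n^{1/s}\rfloor .$$

For large $n$ we have $m\ge4s$ and $m/k\ge n^{1/s}/12$. The ball of radius $s$ on $m$ features has at most $(em/s)^s\le n$ points.

Hoeffding's inequality gives $b(k,s)\ge\delta$, while $b(2s+1,s)=1/2<\delta$. So the largest members of $\mathcal E_\delta$ are all the sets of some size $k'$ with $k\le k'\le2s\le m/2$. Their number is

$$\binom m{k'}\ge\binom mk\ge(m/k)^k\ge12^{-k}n^{k/s}.$$

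As $k/s=2-O(k^{-1/2})$, this is at least $n^22^{-O(k+L/\sqrt k)}=n^22^{-O(L^{2/3})}$. □

## 6 Computing the Explanations

We work on a word RAM where each feature value and each domain size fits in a word. The threshold $\delta$ is rational, and an explanation is output as the sorted list of its free features. All algorithms are deterministic.

### 6.1 Exact Explanations in Linear Time

For $\delta=1$, all candidate explanations can be tested together, one feature at a time.

**Theorem 5.** *The cbWAXps for $I$, including the lists of subset-minimal and cardinality-minimal ones, can be computed in $O(nm)$ time.*

*Proof.* Exactly $\prod_{i\in Z}(|\mathbb D_i|-1)\ge1$ points of $\mathbb F$ have difference set $Z$. Call $Z$ *complete* if they all belong to $\mathbb S_c$. Then $Y\in\mathcal E_1$ if and only if all subsets of $Y$ are complete.

Insert the difference sets of the points of $\mathbb S_c$, as bit vectors, into a binary trie with counters. Compare each count with the corresponding product, stopping the multiplication if it exceeds $n$. This finds the family $\mathcal C_0$ of complete sets in $O(nm)$ time, and $|\mathcal C_0|\le n$.

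Next we find all pairs of members of $\mathcal C_0$ that differ in one feature. Build one trie for their bit vectors and another for the reversed vectors. In each trie, number the nodes of each depth with integers at most $n$. For each $Y$ and $i$, record the numbers of the nodes for the first $i-1$ bits and the last $m-i$ bits of $Y$. Two distinct sets differ only in $i$ exactly when they receive the same pair of numbers. Radix sorting finds these matches in $O(n)$ time per feature.

For $i=1,\dots,m$, use the matches to compute, in $O(n)$ time,

$$\mathcal C_i=\{Y\in\mathcal C_{i-1}\mid Y\setminus\{i\}\in\mathcal C_{i-1}\}.$$

By induction, $Y\in\mathcal C_i$ if and only if $Y\setminus R$ is complete for all $R\subseteq\{1,\dots,i\}$. Hence $\mathcal C_m=\mathcal E_1$.

This family is down-closed, so a member is maximal exactly when no single feature can be added to it. One more scan of the matches finds the maximal members. Comparing sizes finds the largest ones. □

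This is optimal in the worst case. In the ball of radius 1, changing any zero of a unit vector to one changes $\mathcal E_1$. An enumeration algorithm must therefore read all $m(m-1)=\Omega(nm)$ of those entries.

### 6.2 Enumeration at Every Precision

Scanning the sample once per candidate would cost an additional factor of $nm$. We again test the candidates together.

**Lemma 7.** *Given a family $\mathcal C\supseteq\mathcal E_\delta$ of sets of size at most $\ell$, one can compute $\mathcal E_\delta$, its maximal members and its largest members in $O(nm+\ell\,\mathsf{vol}(\mathcal C))$ time.*

*Proof.* For each $Y\in\mathcal C$ and $Z\subseteq Y$, create a record with key $Z$ and a pointer to $Y$. For each $\mathbf u\in\mathbb S_c$, create a record with key $\Delta(\mathbf u)$. Keys are increasing strings over $\{1,\dots,m\}$. They can be sorted in time linear in $m$ plus their number and total length (Aho, Hopcroft, and Ullman 1974).

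For each key $Z$, count the sample records with that key, and add this count to every $Y$ pointed to by a record with key $Z$. The total received by $Y$ is $|\mathsf{box}(Y)\cap\mathbb S_c|$. Compare it with $\delta|\mathsf{box}(Y)|$, rejecting $Y$ as soon as the product of its domain sizes exceeds $n/\delta$. This determines $\mathcal E_\delta$.

A member $Z$ is non-maximal exactly when a record with key $Z$ points to an accepted set $Y\ne Z$. A second scan decides this for all members. The largest members are found by comparing sizes. □

**Theorem 6.** *For each fixed $\delta\in(0,1]$, the $\delta$-cbWAXps for $I$, including the lists of subset-minimal and cardinality-minimal ones, can be computed within each of the following bounds:*

1. *$O(nm+n^2\min(m,\log n))$, if $\delta>1/2$;*
2. *$O((n+m)^r\log n)$, if $\delta\le1/2$;*
3. *$O\big(n^{2+\varepsilon}m^{2+(3/\varepsilon)\ln(1/\delta)}\big)$, for any fixed $\varepsilon\in(0,1]$.*

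*Proof.* For the first two bounds, compute the difference sets of the items in $O(nm)$ time, and discard the items with $|\Delta|>\ell$. For every set of at most $r$ remaining items, compute the union of their difference sets in $O(\ell)$ time. Sorting these unions gives $\mathsf{wit}(Y)$ for every $Y$ of size at most $\ell$ that has a joint witness. Keep

$$\mathcal C=\{Y\mid |Y|\le\ell,\ \mathsf{wit}(Y)\ge\eta2^{|Y|}\}.$$

Eq. (1) and Lemma 3 give $\mathcal E_\delta\subseteq\mathcal C$, and Eq. (2) gives $\mathsf{vol}(\mathcal C)=O((|W|+1)^r)$. With Lemma 7, the total time is $O(nm+\ell(|W|+1)^r)$, which yields both bounds.

For the third bound, compute $\mathcal A$ by Lemma 4 and store it in a binary trie. Enumerate the down-closed family $\mathcal D_\delta$ by depth-first search from $\emptyset$, extending each accepted set by every feature larger than its elements. An accepted set $Y$ causes at most $m$ tests, each consisting of $2^{|Y|+1}$ lookups of cost $O(m)$. The search therefore takes $O(m^2\,\mathsf{vol}(\mathcal D_\delta))$ time. Members of $\mathcal D_\delta$ have size at most $\ell$, since $|\mathcal A|\le n$. Apply Lemma 7 to $\mathcal D_\delta$ and use Theorem 3. □

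In particular, the bound $O(n^2m)$, previously known for $\delta=1$, holds for every fixed $\delta>1/2$. For $\delta\le3/4$, the first two bounds are within a logarithmic factor of the input size plus the worst-case number of explanations, by Theorem 2. For $3/4<\delta<1$, the factor is $n^{o(1)}$, by Theorem 4.

### 6.3 Hardness of Finding a Smallest Explanation

The counting bounds leave open whether one smallest explanation can be found faster than all of them. Let $\mathsf{Smallest}_\delta$ be the problem of deciding, given $\mathcal S$, $I$ and $k$, whether $\mathcal E_\delta$ has a member of size at least $k$.

The Strong Exponential Time Hypothesis (SETH) states that for every $\gamma>0$ there is a $w$ such that satisfiability of $w$-CNF formulas on $N$ variables cannot be decided in $O(2^{(1-\gamma)N})$ time (Impagliazzo and Paturi 2001).

**Theorem 7.** *Assume SETH, and fix $\delta\in(0,1)$. For no constants $\varepsilon,C>0$ can $\mathsf{Smallest}_\delta$ be decided in $O(n^{2-\varepsilon}m^C)$ time, even with binary features.*

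*Proof.* Suppose such an algorithm exists, where we may assume $\varepsilon\le1$. Fix $w\ge2$. Let $k>w$ be a large constant, and let $s$ be the least integer with $b(k,s)\ge\delta$. Since $0<\delta<1$, the law of large numbers gives $s/k\to1/2$ as $k\to\infty$. The bound on binomial probabilities, together with $b(k-w,s)\ge b(k,s)$, gives

$$b(k,s)\le\delta+\frac1{\sqrt k},\qquad b(k-w,s-w)\ge\delta-\frac w{\sqrt{k-w}} .$$

We can therefore choose $k$ so that

$$b(k,s)-2^{-w}b(k-w,s-w)<\delta\tag{5}$$

and so that both $s+1$ and $(2-\varepsilon)s+C$ are at most $(1-\varepsilon/3)k$.

Let $\varphi$ be a $w$-CNF formula on $N\ge k$ variables with no empty clause. Split its variables into $k$ blocks of size at most $\lceil N/k\rceil$. Create one feature for each assignment to each block, so $m=O(2^{N/k})$.

Call a set of features *admissible* if it has at most one feature per block and its combined partial assignment falsifies no clause. Admissibility is preserved under subsets. Every inadmissible set has an inadmissible subset of size at most $w$. Moreover, $\varphi$ is satisfiable exactly when some admissible set has size $k$. Take the indicator sample of the admissible sets of size at most $s$. It has $n\le(m+1)^s$ points.

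If $\varphi$ is satisfiable, an admissible set $Y$ of size $k$ has $\mathsf{cov}(Y)=b(k,s)\ge\delta$.

If $\varphi$ is unsatisfiable, every $Y$ of size $k$ contains an inadmissible set $R$ of size exactly $w$. No superset of $R$ is represented in the sample, so $\mathsf{cov}(Y)$ is at most the left side of Eq. (5). Hence $Y\notin\mathcal E_\delta$. The sample comes from a down-closed family, so no larger set belongs to $\mathcal E_\delta$ either.

Building the sample takes $m^{s+1}N^{O(1)}$ time, and the assumed algorithm takes $O(m^{(2-\varepsilon)s+C})$ time. We thus decide satisfiability of $\varphi$ in $O(2^{(1-\varepsilon/4)N})$ time. As $w$ was arbitrary, this contradicts SETH. □

Theorems 5 and 7 show that, under SETH, $\delta=1$ is the only precision admitting a linear-time algorithm.

As $\delta\to0$, the exponent in Theorem 6 is $r=(1+o(1))\log(1/\delta)$. This order of growth is also necessary. We use the result that, under the Exponential Time Hypothesis (ETH), $k$-Clique on $m$ vertices has no $g(k)m^{o(k)}$-time algorithm for any computable $g$ (Chen et al. 2006).

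**Proposition 2.** *When $\delta$ is part of the input, $\mathsf{Smallest}_\delta$ is NP-hard. Under ETH, it has no $g(\delta)(nm)^{o(\log(1/\delta))}$-time algorithm for any computable $g$.*

*Proof.* Given a graph on $m$ vertices and $k\ge3$, take the indicator sample of the empty set, the singletons and the edges. Put $\delta=b(k,2)$. A set of size $k$ belongs to $\mathcal E_\delta$ exactly when it is a clique, and $\mathcal E_\delta$ is down-closed. Both claims follow, since $n=O(m^2)$ and $\log(1/\delta)=k-O(\log k)$. □

## 7 Conclusions

Weighted consensus derives exactly the explanations whose precision stays at least $\delta$ under every enlargement of the sample. For each fixed $\delta$, these explanations can be enumerated in polynomial time, and we determined their worst-case growth. For exact explanations, the running time drops from $O(n^2m)$ to the optimal $O(nm)$.

The relaxation has limits. For $\delta<1$, explanations of different classes may cover a common point, so the coherence of cbWAXps is lost. Also, by Eq. (1), an explanation can omit at most $\log(n/\delta)$ features. Theorem 1 shows that this second limit applies to every method offering the same guarantee from the sample alone. Going beyond it requires assumptions about the classifier or the data. Studying such assumptions, and evaluating the algorithms experimentally, are left for future work.
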